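\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\phi\varphi
\newcommand{\regret}{\mathcal{R}}
\newcommand{\Rff}{\regret^{\textnormal{ff}}}
\newcommand{\Rftl}{\regret^{\textnormal{ftl}}}
\newcommand{\w}{\bm{w}}
\newcommand{\p}{\bm{p}}
\newcommand{\vloss}{\bm{\ell}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Pay When the Temperature Drops:\\
A Short Proof of the FlipFlop Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FlipFlop algorithm of De Rooij, Van Erven, Gr\"unwald and Koolen matches,
up to constant factors, both the regret of Follow-the-Leader and the worst-case
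guarantee of a well-tuned Hedge. We give a short, self-contained proof of this
theorem. One telescoping sum covers both regimes of the algorithm, and one
application of Jensen's inequality replaces Bernstein's bound and all estimates
of variances.

The algorithm is unchanged, all parameter values are covered, and the constants
improve: after tuning, the leading factor is $3+\sqrt5<5.24$ instead of $5.64$.
We also find the optimal additive constant in the comparison with
Follow-the-Leader, which corrects the 2013 statement for small values of one
parameter.
\end{abstract}

\section{Introduction}

We study the Hedge setting of \citet{FS97}, in which a learner repeatedly
spreads her bets over a set of experts. Backing whichever expert is ahead, a
strategy known as Follow-the-Leader (FTL), is hard to beat on easy data, but its
regret can grow linearly. Exponential weights with a cautious learning rate are
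safe, but may pay for their caution when the data are easy. \citet{REGK13}
showed that their FlipFlop algorithm, which alternates between the two, inherits
the guarantees of both. Our aim is to prove their theorem with as little
machinery as possible. We begin by recalling the result, and then explain where
the work can be saved.

\subsection{Overview}

There are $K\ge2$ experts and $T\ge1$ rounds. In round $t$ the learner picks a
probability vector $\w_t$, sees the losses $\vloss_t\in[0,1]^K$, and pays
$h_t=\w_t\cdot\vloss_t$. Write $\bm L_t=\vloss_1+\dots+\vloss_t$ and
$L_t^*=\min_k L_{t,k}$. The \emph{regret} is
$\regret_T=\sum_{t=1}^T h_t-L_T^*$. FTL plays the uniform distribution on the
\emph{leaders}, the experts $k$ with $L_{t-1,k}=L^*_{t-1}$. Superscripts ``ftl''
and ``ff'' refer to FTL and FlipFlop.

FlipFlop has two parameters, $\phi>1$ and $\alpha>0$. Throughout, we abbreviate
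\[
\kappa=\frac{\phi}{\phi-1},\qquad
c=\kappa+\frac{\phi}{\alpha}+2,\qquad
q(x)=\frac{x(T-x)}{T}.
\]
The main theorem of \citet[Theorem~14]{REGK13} asserts that
\begin{align}
\Rff_T&\le(\kappa\alpha+2\alpha+1)\,\Rftl_T+\alpha(\kappa+2),
  \label{eq:old1}\\
\Rff_T&\le c\sqrt{q(L_T^*)\ln K}+c\bigl(c+\tfrac23\bigr)\ln K
  +c\sqrt{\tfrac{\phi}{\alpha}\ln K}+c+\tfrac{\phi}{\alpha}.
  \label{eq:old2}
\end{align}
Theorem~\ref{thm:main} below strengthens \eqref{eq:old2} for all parameter
values. It strengthens \eqref{eq:old1} whenever $\alpha(\kappa+2)\ge1-1/K$, which
includes every $\alpha\ge1/3$. For the remaining parameter values
\eqref{eq:old1} is false (Theorem~\ref{thm:lower}), and Theorem~\ref{thm:main}
gives it with the smallest additive constant that makes it true.

The original proof draws on eight lemmas. Our proof needs three, each a few
lines long. The savings come from two places.

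First, the original analysis rests on a bound for nonincreasing learning rates.
FlipFlop's rate is not monotone, so the algorithm is compared, epoch by epoch,
with an auxiliary strategy to which that bound applies. We work with the inverse
learning rate, or \emph{temperature}, and note that for any sequence of
temperatures the regret is at most the sum of the mixability gaps (defined
below) plus the total amount by which the temperature drops
(Lemma~\ref{lem:drop}). No auxiliary strategy is then needed.

Second, the original analysis bounds the gap by Bernstein's inequality,
rearranges the result with a further analytic estimate, and then bounds the
cumulative variance of the losses. We bound the gap directly in terms of the mix
loss, by Jensen's inequality (Lemma~\ref{lem:gap}). Variances never appear, and
the leading constant is preserved.

\subsection{Related Work}

The closest work is \citet{REGK13}, together with its journal version
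\citep{REGK14}; we know of no simpler published analysis of FlipFlop. All our
quotations, and our correction, refer to the 2013 preprint. We keep three of its
ideas: the split of the regret into mix loss and mixability gap, the geometric
growth from one epoch to the next, and the telescoping of the squared cumulative
gap. The use of concavity to reach $q(L_T^*)$ goes back to \citet{CMS07}.

The telescoping in Lemma~\ref{lem:drop} is a standard device. For monotone
learning rates it appears in \citet{KV05}. It also underlies the analysis of
Follow-the-Regularised-Leader, in which form \citet{Ora19} presents AdaHedge,
the safe component of FlipFlop. \citet{Bal26} records the exact drift term for
arbitrary schedules. Lemma~\ref{lem:gap} sharpens the familiar second-moment
bound on the gap \citep[see][proof of Theorem~3.1]{BC12} by subtracting the
squared mix loss. Its proof is in the spirit of the classical comparison of
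means \citep[Chapter~III]{HLP52}; we have not seen the inequality itself
elsewhere.

Other algorithms have guarantees of a similar kind. \citet{KEG14} compete with a
whole range of learning rates. \citet{BBY24} combine FTL with any worst-case
algorithm by a simple reduction to ski rental; their small-loss bound carries an
additive $O(\log L_T^*\log K)$ term. \citet{May26} switches between FTL and a
regularised leader on $\ell_p$ balls. These results concern different
algorithms, and do not give \eqref{eq:old1} or \eqref{eq:old2}.

\subsection{Outline}

Section~\ref{sec:hedge} establishes two facts about Hedge, and
Section~\ref{sec:flipflop} applies them to FlipFlop. These two sections contain
the entire proof. Section~\ref{sec:scale} removes the assumption that the losses
lie in $[0,1]$, Section~\ref{sec:example} shows that our additive constant is
optimal, and Section~\ref{sec:discussion} concludes.

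\section{Hedge with Arbitrary Temperatures}\label{sec:hedge}

To a temperature $\lambda>0$ we associate the learning rate
$\eta=\ln(K)/\lambda$ and the potential
\[
\Phi_t(\lambda)=-\frac1\eta\ln\Bigl(\frac1K\sum_{k=1}^K e^{-\eta L_{t,k}}\Bigr).
\]
Hedge with temperatures $\lambda_1,\dots,\lambda_T$ plays
$w_{t,k}\propto e^{-\eta_tL_{t-1,k}}$. Its \emph{mix loss} is
\[
m_t=-\frac1{\eta_t}\ln\bigl(\w_t\cdot e^{-\eta_t\vloss_t}\bigr)
   =\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t),
\]
and its \emph{mixability gap} is $\delta_t=h_t-m_t$. Temperature zero is
included by taking limits: $\Phi_t(0)=L_t^*$, and if $\lambda_t=0$ then $\w_t$
is the FTL distribution and $m_t=L_t^*-L_{t-1}^*$. By Jensen's inequality
$0\le m_t\le h_t\le1$, so $0\le\delta_t\le1$. With $M_T=m_1+\dots+m_T$ we have
\begin{equation}\label{eq:split}
\regret_T=(M_T-L_T^*)+\sum_{t=1}^T\delta_t.
\end{equation}
There is one lemma for each of the two terms. For the first, set
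$\lambda_{T+1}=0$ and define the \emph{total drop}
\[
D=\sum_{t=1}^T\max\{\lambda_t-\lambda_{t+1},0\}.
\]

\begin{lemma}[Only Drops Cost]\label{lem:drop}
For any nonnegative temperatures, $M_T-L_T^*\le D$.
\end{lemma}

\begin{proof}
Let $\bm u$ be uniform and let $\p$ range over probability vectors. Then
\[
\Phi_t(\lambda)=\min_{\p}\Bigl\{\p\cdot\bm L_t
   +\lambda\,\frac{\KL(\p\|\bm u)}{\ln K}\Bigr\}.
\]
This is clear for $\lambda=0$; for $\lambda>0$ the expression in braces equals
$\Phi_t(\lambda)+\KL(\p\|\p^*)/\eta$, where $p^*_k\propto e^{-\eta L_{t,k}}$. So
$\Phi_t$ is a minimum of affine functions with slopes in $[0,1]$, which gives
$\Phi_t(\lambda)-\Phi_t(\lambda')\le\max\{\lambda-\lambda',0\}$. Since
$\Phi_0=0$ and $\Phi_T(\lambda_{T+1})=L_T^*$,
\[
M_T-L_T^*=\sum_{t=1}^T\bigl(\Phi_t(\lambda_t)-\Phi_t(\lambda_{t+1})\bigr)\le D.
\qedhere
\]
\end{proof}

\begin{lemma}[Gap Bound]\label{lem:gap}
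In every round, $2\lambda_t\delta_t\le\bigl(\delta_t+m_t(1-m_t)\bigr)\ln K$.
\end{lemma}

\begin{proof}
We may assume $\lambda_t>0$. Drop the index $t$, and let $\E$ average over
$k\sim\w$. The function $g(x)=e^{-x}+x-x^2/2$ is concave and nonincreasing on
$[0,\infty)$, because $g'(0)=0$ and $g''(x)=e^{-x}-1\le0$. Hence
\[
\E\,g(\eta\ell_k)\le g(\eta h)\le g(\eta m).
\]
The exponential terms at the two ends cancel, as
$\E\,e^{-\eta\ell_k}=e^{-\eta m}$. What is left is
\begin{equation}\label{eq:jensen}
2\delta/\eta\le\E\,\ell_k^2-m^2.
\end{equation}
Now use $\E\,\ell_k^2\le h=\delta+m$ and multiply by $\ln K$.
\end{proof}

\section{FlipFlop}\label{sec:flipflop}

FlipFlop keeps two accounts of mixability gaps. We write $A_t$ and $B_t$ for
their balances after round $t$; \citet{REGK13} call them $\overline\Delta_t$ and
$\underline\Delta_t$.

\begin{definition}[FlipFlop]
Let $A_0=B_0=0$. Each round is a \emph{flip} or a \emph{flop}, and round~1 is a
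flip.
\begin{itemize}
\item A flip uses $\lambda_t=0$ and adds $\delta_t$ to $A$. The next round is a
flop if and only if $\alpha A_t>\phi B_t$.
\item A flop uses $\lambda_t=B_{t-1}$ and adds $\delta_t$ to $B$. The next round
is a flip if and only if $B_t>\alpha A_t$.
\end{itemize}
\end{definition}

Whether or not a switch has just occurred, these rules and $\phi>1$ ensure that
\begin{equation}\label{eq:inv}
\alpha A_{t-1}\le\phi B_{t-1}\quad\text{if $t$ is a flip},\qquad
B_{t-1}\le\alpha A_{t-1}\quad\text{if $t$ is a flop}.
\end{equation}
The temperature traces a sawtooth: it climbs during a run of flops and then
falls to zero. Its total drop is therefore the sum of the heights of the teeth,
which we bound by a geometric series.

\begin{lemma}[Sawtooth]\label{lem:saw}
For FlipFlop, $D\le\kappa\alpha A_T$ and $D\le(\kappa+1)B_T$.
\end{lemma}

\begin{proof}
Suppose the flops among rounds $1,\dots,T$ form $n\ge1$ maximal runs; if there
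are none, $D=0$. Let $\theta_i$ be the constant value of $\alpha A$ during run
$i$, and put $\theta_0=0$. The height of tooth $i$ is at most $B_T$, and by
\eqref{eq:inv} it is at most $\theta_i$. Between runs $i$ and $i+1$ the account
$B$ has a constant value $b\le B_T$, and the two switches give
$\theta_i<b<\theta_{i+1}/\phi$. Thus $\theta_{n-1}\le B_T$, and
$\theta_1+\dots+\theta_j\le(1+\phi^{-1}+\phi^{-2}+\cdots)\theta_j
=\kappa\theta_j$ for every $j$. It follows that
$D\le\kappa\theta_n\le\kappa\alpha A_T$ and
$D\le\kappa\theta_{n-1}+B_T\le(\kappa+1)B_T$.
\end{proof}

Each half of this lemma yields one half of the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $\phi>1$, all $\alpha>0$ and all losses in $[0,1]$,
\begin{align}
\Rff_T&\le(\kappa\alpha+\alpha+1)\,\Rftl_T+1-\frac1K,\label{eq:new1}\\
\Rff_T&\le c\sqrt{\frac{L_T^*(T-L_T^*)}{T}\ln K}+c^2\ln K+c+1.\label{eq:new2}
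\end{align}
\end{theorem}

Since $c>3$, we have $\frac23c\ln K>2\ln2>1$, so \eqref{eq:new2} implies
\eqref{eq:old2}. Since $\Rftl_T\ge0$, as the proof shows, \eqref{eq:new1}
implies \eqref{eq:old1} whenever $\alpha(\kappa+2)\ge1-1/K$.

\begin{proof}
\emph{First bound.} For fixed losses, $\w_t$ and $\delta_t$ depend on the
temperatures only through $\lambda_t$. FTL has $M_T=L_T^*$, so $\Rftl_T$ is the
sum of its nonnegative gaps. Hence, for any temperatures, the rounds at
temperature zero have total gap at most $\Rftl_T$. In particular
$A_T\le\Rftl_T$.

If there are no flops, FlipFlop is FTL. Otherwise let $s\le T$ be the last flop,
and change $\lambda_s$ to zero, keeping all other temperatures. This shortens
the last tooth, so the total drop does not increase. By \eqref{eq:split},
\eqref{eq:inv} and Lemmas~\ref{lem:drop} and~\ref{lem:saw}, the regret after the
change is at most
\[
D+B_{s-1}+\Rftl_T\le(\kappa\alpha+\alpha)A_T+\Rftl_T
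\le(\kappa\alpha+\alpha+1)\,\Rftl_T.
\]
Undoing the change affects only round $s$. Every leader has weight at least
$1/K$ in $\w_s$, so passing from the FTL distribution to $\w_s$ moves at most
$1-1/K$ of the mass, and costs at most $1-1/K$.

\emph{Second bound.} Write $A=A_T$ and $B=B_T$. Applying \eqref{eq:inv} to the
last flip gives $A\le(\phi/\alpha)B+1$, and Lemmas~\ref{lem:drop}
and~\ref{lem:saw} give $M_T-L_T^*\le(\kappa+1)B$. Therefore
\begin{equation}\label{eq:RB}
\Rff_T=(M_T-L_T^*)+A+B\le cB+1.
\end{equation}
We may assume $\Rff_T\ge1$. Then $L_T^*-M_T\le A+B-1\le(\phi/\alpha+1)B$, so
$|M_T-L_T^*|\le(c-1)B$. As $x(1-x)$ is concave and $|q'|\le1$ on $[0,T]$,
\begin{equation}\label{eq:q}
\sum_{t=1}^Tm_t(1-m_t)\le q(M_T)\le q(L_T^*)+(c-1)B.
\end{equation}
A flop raises the second account from $\lambda_t$ to $\lambda_t+\delta_t$. By
Lemma~\ref{lem:gap} and \eqref{eq:q}, whose summands are nonnegative,
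\begin{equation}\label{eq:square}
B^2=\sum_{\text{flops }t}\bigl(2\lambda_t\delta_t+\delta_t^2\bigr)
\le\bigl(q(L_T^*)+cB\bigr)\ln K+B.
\end{equation}
For $a,b\ge0$, the inequality $B^2\le a+bB$ forces $B\le\sqrt a+b$. So
$B\le\sqrt{q(L_T^*)\ln K}+c\ln K+1$, and \eqref{eq:RB} finishes the proof.
\end{proof}

The golden ratio makes the two leading factors equal.

\begin{corollary}
With $\alpha=(1+\sqrt5)/2$ and $\phi=\alpha^2$, FlipFlop satisfies
\begin{align*}
\Rff_T&\le5.24\,\Rftl_T+1,\\
\Rff_T&\le5.24\sqrt{\frac{L_T^*(T-L_T^*)}{T}\ln K}+27.42\ln K+6.24.
\end{align*}
\end{corollary}

\begin{proof}
From $\alpha^2=\alpha+1$ we get $\kappa=\phi/\alpha=\alpha$. Both leading
factors in Theorem~\ref{thm:main} are then $2\alpha+2=3+\sqrt5$.
\end{proof}

\section{Rescaled and Translated Losses}\label{sec:scale}

As \citet{REGK13} observed, FlipFlop does not need to be told the range of the
losses. Our proof carries over to arbitrary real losses, and can take the range
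of each round into account.

\begin{corollary}
For losses in $\mathbb R$, let $\mu_t=\min_k\ell_{t,k}$ and
$s_t=\max_k\ell_{t,k}-\mu_t$. Put $S=\max_ts_t$, $U=\sum_ts_t$ and
$N=L_T^*-\sum_t\mu_t$. If $S>0$, then
\begin{align*}
\Rff_T&\le(\kappa\alpha+\alpha+1)\,\Rftl_T+S\Bigl(1-\frac1K\Bigr),\\
\Rff_T&\le c\sqrt{S\,\frac{N(U-N)}{U}\ln K}+S\bigl(c^2\ln K+c+1\bigr).
\end{align*}
\end{corollary}

\begin{proof}
Replace $\ell_{t,k}$ by $(\ell_{t,k}-\mu_t)/S$. By induction on $t$, this divides
all gaps and temperatures by $S$, and leaves the weights and switching times
unchanged. The regrets are divided by $S$ too. So we may assume $\mu_t=0$ and
$S=1$, in which case the first bound is \eqref{eq:new1}.

For the second, rounds with $s_t=0$ have $m_t=\delta_t=0$ and can be left out of
all sums. In the other rounds $0\le m_t\le s_t\le1$, and the right-hand side of
\eqref{eq:jensen} is at most
\[
s_th_t-m_t^2=s_t\delta_t+m_t(s_t-m_t)\le\delta_t+m_t(1-m_t/s_t).
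\]
By Cauchy--Schwarz, $\sum_tm_t(1-m_t/s_t)\le M_T(U-M_T)/U$. Both $M_T$ and
$L_T^*$ lie in $[0,U]$, so the proof of \eqref{eq:new2} goes through with
$x(U-x)/U$ in place of $q(x)$.
\end{proof}

\section{The Additive Constant is Optimal}\label{sec:example}

The term $1-1/K$ in \eqref{eq:new1} pays for a single flop. The following
artificial data show that this payment can be required in full. Tiny losses
steer FlipFlop into a flop with nearly uniform weights, and one large loss
follows.

\begin{theorem}\label{thm:lower}
For all $K\ge2$, $\phi>1$ and $\alpha>0$ there is a family of finite loss
sequences in $[0,1]^K$ along which $\Rftl_T\to0$ and $\Rff_T\to1-1/K$.
\end{theorem}

\begin{proof}
Let $\rho=1-1/K$. A \emph{block of size $x$} is the loss vector $(0,x,\dots,x)$
followed by $(x,0,\dots,0)$. If all experts are tied before a block, they are
tied after it, and at temperature zero its two rounds have gaps $\rho x$ and $0$.

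For small $\varepsilon>0$, start with a block of size $\varepsilon$ and a block
of size $2\alpha\varepsilon$. These four rounds are flip, flop, flop, flip, all
at temperature zero. They leave $A=\rho\varepsilon$ and
$B=2\alpha\rho\varepsilon$, so round~5 is a flip. Continue with blocks of size
$\varepsilon^2$ until $A$ exceeds $(\phi/\alpha)B=2\phi\rho\varepsilon$. This
happens halfway through a block. Replace the second half of that block by
$(0,1,\dots,1)$, and stop.

Before the last round FlipFlop coincides with FTL, and both have regret
$A+B\le2(\phi+\alpha)\varepsilon+\varepsilon^2$. In the last round expert~1 is
the unique leader, so FTL loses nothing and $L^*$ does not change. For FlipFlop
this round is a flop at temperature $2\alpha\rho\varepsilon$, while the lead of
expert~1 is only $\varepsilon^2$. As $\varepsilon\to0$ its weights therefore
tend to the uniform distribution, and its loss tends to $\rho$.
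\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that \eqref{eq:old1}
holds for all loss sequences if and only if $\alpha(\kappa+2)\ge1-1/K$. It fails,
for instance, for $\phi=2$ and $\alpha=1/10$. The slip in the preprint is a
minor one: the proof of its Lemma~11 passes from $B_T\le\alpha A_T+1$ to the
bound $\alpha A_T+\alpha$, which presumes $\alpha\ge1$. The recommended value
$\alpha=1.243$ is not affected.

\section{Discussion and Conclusion}\label{sec:discussion}

FlipFlop's guarantees follow from three facts: the mix loss regret is at most
the total drop in temperature, the drops are dominated by a geometric series,
and the gap is controlled by the mix loss. Only the second is specific to
FlipFlop.

The other two also suffice for AdaHedge, in which every round is a flop. There
$D\le B_T$, so the regret is at most $2B_T$, and if the regret is nonnegative
then $|M_T-L_T^*|\le B_T$. In that case \eqref{eq:q} and \eqref{eq:square} hold
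with $c=2$. Hence AdaHedge has regret at most
$2\sqrt{q(L_T^*)\ln K}+4\ln K+2$, where \citet[Theorem~8]{REGK13} have
$\frac{16}{3}$ in place of $4$. We have not reproved their separate bound for
AdaHedge in terms of the cumulative variance, which is not part of the main
theorem. Nor do we know whether the leading factors in Theorem~\ref{thm:main}
are the best possible for FlipFlop.

\end{document}
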